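\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Cone}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\title{Causal type of sub-Lorentzian longest arcs\\ defined by an antinorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sub-Lorentzian structures on manifolds given by a convex cone and a continuous, possibly nonsmooth, antinorm. If the dual function is an antinorm, we prove that a longest arc, normal or not, is light-like or uniformly time-like, unless it has an abnormal lift satisfying the Goh and Legendre conditions on its time-like part. The assumption on the dual function is necessary. It follows that all longest arcs keep their causal type on distributions of step two and on generic distributions of rank at least three. For Carnot groups of rank two and for free Carnot groups we determine exactly when the type can change.
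\end{abstract}

\section{Introduction}

In a smooth space-time a longest causal curve is either time-like or light-like. M.~Graf and E.~Ling~\cite{GL} extended this fact to Lipschitz metrics. E.~Minguzzi and S.~Suhr~\cite{MS} extended it to a class of Lorentz--Finsler spaces whose cones are full-dimensional and have $C^1$ boundary. For cones lying in a distribution, the answer depends on the distribution. Yu.\,L.~Sachkov and E.\,F.~Sachkova~\cite{SS} showed that longest arcs keep their causal type on the Heisenberg group, whereas on the Martinet distribution Yu.\,L.~Sachkov~\cite[Remark~2, Prop.~9]{Sa} described longest arcs that change it. Earlier M.~Grochowski~\cite{Gr} had proved, for quadratic metrics, that time-like curves on the boundary of an attainable set are Goh curves.

A.\,V.~Podobryaev~\cite{Po} considered left-invariant structures given by an arbitrary continuous antinorm. By his main theorem, \emph{normal} extremal trajectories keep their type if the dual function of the antinorm is again an antinorm. This settles the question for longest arcs when abnormal trajectories are automatically light-like, as in the Lorentzian and contact cases. E.\,A.~Ladeishchikov, L.\,V.~Lokutsievskiy and N.\,V.~Prilepin~\cite{LLP} use such a separation of extremals to integrate problems on two- and three-dimensional groups.

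The difficulty in the general case is that a longest arc may be strictly abnormal, and then the maximum principle does not involve the antinorm at all. In sub-Riemannian geometry one shows that a minimizer without Goh lifts is normal. For antinorms this is false, even in step two (Example~\ref{ex-strict}).

It turns out that the conclusion about the causal type survives. Under the assumption of~\cite{Po}, and with no invariance or smoothness of the antinorm, we prove that every longest arc is light-like, uniformly time-like, or has an abnormal lift satisfying the Goh and Legendre conditions at almost all time-like moments. Conversely, every antinorm violating that assumption admits a normal longest arc of mixed type on a Lorentzian Lie group. The third alternative does not occur in step two, nor for generic distributions of rank at least three. On Carnot groups of rank two, trajectories with such lifts exist if and only if some longest arc really changes its type.

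The first part of the proof uses classical second order variations, in the spirit of A.\,J.~Krener~\cite{Kr} and of A.\,A.~Agrachev and A.\,V.~Sarychev~\cite{ASa}; see also~\cite[Ch.~20]{AS}. The second part replaces the missing normal extremal by a family of lifts that satisfy a relaxed maximum condition with error $O(\delta)$. Such a lift can stay bounded on a light-like set of measure only $O(\delta)$. On the other hand, the skew symmetry of the Lie bracket keeps it bounded within distance $\sqrt\delta$ of the time-like set. These two estimates exclude a change of type.

The paper is organized as follows. Section~\ref{sec-problem} sets up the problem. In Section~\ref{sec-main} we state and prove the main theorem. Section~\ref{sec-cor} applies it to distributions of step two, generic distributions and Carnot groups.

\section{Problem statement}\label{sec-problem}

Let $V$ be a Euclidean space of dimension $r\geqslant2$. Let $\Cone\subset V$ be a closed convex cone with nonempty interior which is salient, i.e., contains no line.

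\begin{definition}
A \emph{continuous antinorm} is a continuous, concave, positively homogeneous function $\alpha:\Cone\to[0,\infty)$ that vanishes exactly on $\partial\Cone$. The \emph{dual cone} and the \emph{dual function} are
\[
\Cone^\vee=\{p\in V^*\mid p|_{\Cone}\leqslant0\},\qquad
\alpha^\vee(p)=-\sup_{\alpha(a)=1}\langle p,a\rangle .
\]
\end{definition}

By~\cite[Lemma~2]{Po}, the assumption of~\cite[Theorem~1]{Po} that $\alpha^\vee$ is an antinorm means that
\begin{equation}\label{A}
\alpha^\vee|_{\partial\Cone^\vee}=0. \tag{A}
\end{equation}
It holds for the usual antinorm $(u_0^2-u_1^2-\dots-u_{r-1}^2)^{1/2}$.

Let $M$ be a smooth manifold of dimension $d$. A \emph{frame} is a linear map $a\mapsto X_a$ from $V$ to smooth vector fields on $M$ that is injective at each point. It spans a distribution $\Delta$ of rank $r$. We write $\Delta^2_q$ for the span of $\Delta_q$ and all the vectors $[X_a,X_b](q)$. Consider the problem
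\begin{equation}\label{problem}
\dot q=X_{u(t)}(q),\qquad q(0)=q_0,\quad q(t_1)=q_1,\qquad
\ell(u)=\int_0^{t_1}\alpha(u(t))\,dt\to\max,
\end{equation}
where $u\in L^\infty([0,t_1],\Cone\setminus0)$ and $t_1$ is free. Its solutions are called \emph{longest arcs}. Any trajectory can be reparametrized so that $|u|=1$. In particular, competitors whose controls take the value $0$ may be allowed.

\begin{definition}
Put $T=\{t\mid\alpha(u(t))>0\}$, and denote Lebesgue measure by $|\cdot|$. A trajectory is \emph{light-like} if $|T|=0$, and \emph{mixed} if $0<|T|<t_1$. It is \emph{uniformly time-like} if $\alpha(u(t))\geqslant\kappa|u(t)|$ almost everywhere for some $\kappa>0$.
\end{definition}

\begin{remark}\label{rem-local}
The problem of~\cite{Po} is the case of a left-invariant frame on a Lie group, with $V$ the span of the cone. Every smooth time-oriented sub-Lorentzian manifold is locally of the form~\eqref{problem}. Subarcs of a longest arc are longest in any open set containing them, and the alternative ``light-like or uniformly time-like'' can be checked on overlapping subarcs. So local frames suffice to establish this alternative.
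\end{remark}

\section{Extremal trajectories and longest arcs}\label{sec-main}

Put $H_a(\lambda)=\langle\lambda,X_a\rangle$ for $\lambda\in T^*M$. A \emph{lift} of a trajectory is a Lipschitz solution of $\dot\lambda=\vec H_{u(t)}(\lambda)$ that projects to it. Along a lift, for every smooth vector field $Z$,
\begin{equation}\label{bracket}
\tfrac{d}{dt}\langle\lambda(t),Z\rangle=\langle\lambda(t),[X_{u(t)},Z]\rangle .
\end{equation}
Define $h(t)\in V^*$ by $\langle h(t),a\rangle=H_a(\lambda(t))$. We will often use that the derivative of a Lipschitz function vanishes almost everywhere on its zero set.

\begin{definition}
A lift is an \emph{extremal} if there is $\nu\in\{0,1\}$ such that $(\lambda,\nu)\ne0$ and, for almost all $t$,
\begin{equation}\label{max}
\langle h(t),a\rangle+\nu\alpha(a)\leqslant0=\langle h(t),u(t)\rangle+\nu\alpha(u(t))\qquad\text{for all }a\in\Cone .
\end{equation}
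It is \emph{normal} if $\nu=1$ and \emph{abnormal} if $\nu=0$. A trajectory is \emph{exceptional} if $|T|>0$ and it is the projection of an abnormal extremal that satisfies, for almost all $t\in T$, the Goh and Legendre conditions
\begin{equation}\label{goh}
\lambda(t)|_{\Delta^2}=0,\qquad
\langle\lambda(t),[[X_{u(t)},X_a],X_a]\rangle\leqslant0\quad\text{for all }a\in V .
\end{equation}
\end{definition}

\begin{theorem}\label{th-main}
Let $\alpha$ be a continuous antinorm on $\Cone$.

\emph{(1)} If \eqref{A} holds, then for every manifold and every frame
\begin{enumerate}
\item[\emph{(a)}] each normal extremal trajectory is uniformly time-like;
\item[\emph{(b)}] each longest arc is light-like, uniformly time-like, or exceptional.
\end{enumerate}

\emph{(2)} If \eqref{A} fails, then the group $\mathrm{Aff}_+(\R)\times\R^{r-2}$ has a left-invariant frame with a mixed longest arc. This arc is normal, and it is not exceptional since $\Delta=TM$.
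\end{theorem}

The proof needs four lemmas. We start with an elementary estimate. Suppose that $|v|=1$, that the closed ball of radius $\rho$ about $v$ lies in $\Cone$, and that $\langle p,a\rangle\leqslant c|a|$ on $\Cone$, where $c\geqslant0$. Maximizing $p$ over the ball gives
\begin{equation}\label{ball}
\rho|p|\leqslant c(1+\rho)-\langle p,v\rangle .
\end{equation}
Fix a unit vector $e\in\inter\Cone$.

\begin{lemma}\label{lem-steep}
Assume \eqref{A}. For every $R>0$ there are $\eta,\kappa>0$ such that $\alpha(a+\eta e)\geqslant\alpha(a)+R\eta$ for all unit vectors $a\in\Cone$ with $\alpha(a)\leqslant\kappa$.
\end{lemma}

\begin{proof}
Let $n\in\partial\Cone$ be a unit vector. By concavity, $f_\eta(n)=\alpha(n+\eta e)/\eta$ does not decrease as $\eta\downarrow0$. Suppose that it stays below some $R'$. Let $-p_\eta$ be a supergradient of $\alpha$ at the interior point $n+\eta e$. By homogeneity, $p_\eta+\alpha\leqslant0$ on $\Cone$, with equality at $n+\eta e$. Hence
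\[
-\langle p_\eta,n\rangle-\eta\langle p_\eta,e\rangle\leqslant R'\eta,
\]
and both terms on the left are nonnegative. By~\eqref{ball} the family $p_\eta$ is bounded. A limit point $p$ satisfies $p+\alpha\leqslant0$ on $\Cone$ and $\langle p,n\rangle=0$. So $p\in\partial\Cone^\vee$ and $\alpha^\vee(p)\geqslant1$, contrary to~\eqref{A}.

Thus the increasing open sets $\{f_\eta>R\}$ cover the compact set of unit vectors of $\partial\Cone$, and one of them covers it. For this $\eta$ the required inequality is strict when $\alpha(a)=0$. Continuity and compactness give $\kappa$.
\end{proof}

In Lemmas~\ref{lem-second}--\ref{lem-mult} we fix a longest arc on $I=[0,t_1]$ with $|u|=1$ and $|T|>0$. The $L^1$-norm is denoted by $\|\cdot\|$. Put
\[
W=\{w\in L^\infty(I,V)\mid u+w\in\Cone\text{ a.e.}\},\qquad
T_k=\{t\mid\alpha(u(t))\geqslant1/k\}.
\]
The set $W$ is convex and contains $0$. There is $\rho_k>0$ such that the closed ball of radius $\rho_k$ about $u(t)$ lies in $\Cone$ for $t\in T_k$. Let $\mathcal X$ be the vector space of functions in $L^\infty(I,V)$ that vanish outside some $T_k$. Each of them is a positive multiple of an element of $W$.

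Let $P_t$ be the flow of $X_{u(\cdot)}$ from time $t$ to time $t_1$, defined near $q(t)$. Choose coordinates $x\in\R^d$ centered at $q_1$. The fields $Y_t(a)=P_{t*}X_a$ and their derivatives in $x$ are Lipschitz in $t$, and $\dot Y_t(a)=P_{t*}[X_{u(t)},X_a]$. Denote by $A_ta$ the value of $Y_t(a)$ at $0$, and by $J_t(a)$ its Jacobi matrix at $0$.

If $\|w\|$ is small and $q_w$ is the trajectory with control $u+w$, then $x(t)=P_t(q_w(t))$ solves $\dot x=Y_t(w(t))(x)$, $x(0)=0$. So the end point $E(w)=x(t_1)$ depends continuously on $w$, and
\begin{equation}\label{expansion}
E(w)=Dw+B(w,w)+O(\|w\|^3),
\end{equation}
where
\[
Dw=\int_IA_tw(t)\,dt,\qquad B(v,w)=\int_IJ_t(w(t))\int_0^tA_sv(s)\,ds\,dt .
\]
Note that $B(v,w)=O(\|v\|\|w\|)$. The lifts of the arc are the curves $\lambda(t)=P_t^*p$, $p\in(\R^d)^*$, and the corresponding function $h$ is $h^p(t)=A_t^*p$.

Let $\mathcal Z\subset\R^d$ be the set of all limits $\lim_jB(\dot y_j,\dot y_j)$, where $y_j:I\to V$ are Lipschitz, vanish at both ends of $I$, and satisfy $\dot y_j\in\mathcal X$ and $\|y_j\|\to0$.

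\begin{lemma}\label{lem-second}
For almost every $t\in T$ and all $a,b\in V$, the set $\mathcal Z$ contains the values at $0$ of the fields $P_{t*}[X_a,X_b]$ and $P_{t*}[[X_{u(t)},X_a],X_a]$.
\end{lemma}

\begin{proof}
If $y$ vanishes at both ends of $I$, two integrations by parts give
\begin{equation}\label{parts}
B(\dot y,\dot y)=\int_IJ_s(\dot y)A_sy\,ds+\int_IJ_s(y)\dot A_sy\,ds+O(\|y\|^2).
\end{equation}
Let $t<t_1$ be a density point of some $T_k$ and a Lebesgue point of $u$. For $s\in[t,t+\eps]$ put
\[
\sigma(s)=\frac{|T_k\cap[t,s]|}{|T_k\cap[t,t+\eps]|}.
\]
The functions $y$ below are extended by zero outside this interval, so $\dot y\in\mathcal X$.

First take $y=\varphi a+\psi b$, where $\varphi=\sin2\pi\sigma$ and $\psi=(1-\cos2\pi\sigma)/\pi$. Then $\int\varphi\,d\psi=1$, $\|y\|=O(\eps)$, and $\sup|y|$ and $\|\dot y\|$ are bounded. As $\eps\to0$, expression~\eqref{parts} tends to
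\[
J_t(b)A_ta-J_t(a)A_tb=[Y_t(a),Y_t(b)](0).
\]

Next take $y=\varphi a$, where $\varphi=2\eps^{-1/2}\sin\pi\sigma$. Then $\|y\|=O(\sqrt\eps)$. One more integration by parts turns~\eqref{parts} into
\[
\frac12\int\varphi^2\bigl(J_s(a)\dot A_sa-\dot J_s(a)A_sa\bigr)ds+O(\eps)
=\frac12\int\varphi^2\,[\dot Y_s(a),Y_s(a)](0)\,ds+O(\eps).
\]
We have $\varphi^2\leqslant4/\eps$, and $\frac12\int\varphi^2\to1$ because $t$ is a density point. Since $t$ is a Lebesgue point of $u$, the limit is the value of $P_{t*}[[X_{u(t)},X_a],X_a]$ at $0$.
\end{proof}

\begin{lemma}\label{lem-penalty}
If the arc is not exceptional, then there is $c>0$ such that
\begin{equation}\label{penalty}
\ell(u+w)\leqslant\ell(u)+c\|w\|+c|Dw|^{1/2}\qquad\text{for all }w\in W .
\end{equation}
\end{lemma}

\begin{proof}
We claim that the convex cone generated by $\mathcal Z\cup DW$ is $\R^d$. Otherwise some $p\ne0$ is nonpositive on it. Test $p$ on $Dw$ for $w=a\chi_S$ and $w=-u\chi_S$, where $a\in\Cone$ and $\chi_S$ is the indicator of a measurable set. We find that $h^p$ satisfies~\eqref{max} with $\nu=0$. In particular, $h^p=0$ almost everywhere on $T$. Lemma~\ref{lem-second}, applied to both $(a,b)$ and $(b,a)$, now gives~\eqref{goh}. So the arc is exceptional, a contradiction.

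Decompose the basis vectors of $\R^d$ and their negatives in this cone. We obtain finitely many $z_i\in\mathcal Z$, $w_j\in W$ and continuous functions $\theta_i,\vartheta_j\geqslant0$ such that
\[
\xi=\sum_i\theta_i(\xi)z_i+\sum_j\vartheta_j(\xi)Dw_j,\qquad|\xi|\leqslant1 .
\]

Let $v$ run through a sequence of derivatives $\dot y$ that defines $z_i$. For fixed $w\in L^\infty$, each of $Dv$, $B(v,w)$, $B(w,v)$ is the integral of $v$ against a fixed Lipschitz kernel. Since $\|y\|\to0$, all three tend to zero. Let $\Pi:D\mathcal X\to\mathcal X$ be a linear right inverse of $D$. Its range is finite-dimensional, so replacing $v$ by $v-\Pi Dv$ preserves these limits and the limit $B(v,v)\to z_i$. Hence we can successively choose $v_i\in\mathcal X\cap\ker D$ for which $B(v_i,v_i)-z_i$ and $B(v_i,v_{i'})$, $i\ne i'$, are as small as we wish. Put
\[
v'(\xi)=\sum_i\sqrt{\theta_i(\xi)}\,v_i,\qquad v''(\xi)=\sum_j\vartheta_j(\xi)w_j ,
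\]
and fix the $v_i$ so that
\[
|B(v'(\xi),v'(\xi))+Dv''(\xi)-\xi|\leqslant\tfrac12,\qquad|\xi|\leqslant1 .
\]
There is $c_1$ such that $v^s(\xi)=sv'(\xi)+s^2v''(\xi)$ belongs to $c_1sW$ for all $0<s\leqslant1$ and $|\xi|\leqslant1$.

Now let $w\in W\setminus0$ and $s=K(\|w\|+|Dw|^{1/2})$, where $K\geqslant1$. For small $s$, formula~\eqref{expansion} gives
\[
\bigl|s^{-2}E\bigl(\tfrac12w+v^s(\xi)\bigr)-\xi\bigr|\leqslant\tfrac12+O(K^{-1}+s)
\]
uniformly in $w$ and $\xi$. Fix a large $K$ and a small $s_0\leqslant1/(2c_1)$ such that the right side is at most $1$ for $s\leqslant s_0$. Then $\xi\mapsto\xi-s^{-2}E(\frac12w+v^s(\xi))$ maps the unit ball continuously to itself. By Brouwer's theorem, $E(\frac12w+v^s(\xi))=0$ for some $\xi$. Moreover, $\frac12w+v^s(\xi)\in W$. The arc is longest, and $\ell$ is concave and nonnegative, so
\[
\ell(u)\geqslant\ell\bigl(u+\tfrac12w+v^s(\xi)\bigr)\geqslant\tfrac12\ell(u+w)+\bigl(\tfrac12-c_1s\bigr)\ell(u).
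\]
This proves~\eqref{penalty} when $s\leqslant s_0$. For $s>s_0$ it follows, with a larger $c$, from $\ell(u+w)=O(1+\|w\|)$.
\end{proof}

\begin{lemma}\label{lem-mult}
If \eqref{penalty} holds, then for every $\delta\in(0,1]$ there is a covector $p_\delta$ such that $|p_\delta|\leqslant c/\delta$ and the function $h_\delta=h^{p_\delta}$ satisfies
\begin{equation}\label{approx}
\ell(u+w)-\ell(u)+\int_I\langle h_\delta,w\rangle\,dt\leqslant c\delta+c\|w\|\qquad\text{for all }w\in W .
\end{equation}
\end{lemma}

\begin{proof}
The function $f(w)=\ell(u+w)-\ell(u)-c\|w\|-c\delta$ is concave on $W$. Since $\sqrt x\leqslant\delta+x/\delta$, we have $f(w)\leqslant c|Dw|/\delta$. So the convex set $\{(Dw,\tau)\mid w\in W,\ \tau\leqslant f(w)\}$ does not meet the open convex cone $\{(x,\tau)\mid\tau>c|x|/\delta\}$ in $\R^d\times\R$. There is a linear function that is nonpositive on the set and positive on the cone. After scaling it has the form $\langle p_\delta,x\rangle+\tau$ with $|p_\delta|\leqslant c/\delta$. This gives~\eqref{approx}.
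\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
(1a) Assume that $|u|=1$ and apply Lemma~\ref{lem-steep} with $R=\max|h|+1$. If $\alpha(u(t))\leqslant\kappa$, then $a=u(t)+\eta e$ violates~\eqref{max}. So $\alpha(u(t))>\kappa$ almost everywhere.

\medskip
(1b) Take a longest arc that is neither light-like nor exceptional, and take $h_\delta$ from Lemmas~\ref{lem-penalty} and~\ref{lem-mult}. All constants below are independent of $\delta$.

\emph{Step 1: three consequences of~\eqref{approx}.} Substitute $w=na\chi_S$ with $a\in\Cone$, divide by $n$ and let $n\to\infty$. Since $\ell\geqslant0$ and $h_\delta$ is continuous, we get
\begin{equation}\label{c1}
\langle h_\delta(t),a\rangle\leqslant c|a|\qquad\text{for all }t\in I,\ a\in\Cone .
\end{equation}
Next substitute a function $w$ supported on $T_k$, with $|w|\leqslant\rho_k$ and $\langle h_\delta,w\rangle=\rho_k|h_\delta|$ there. We get
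\begin{equation}\label{c2}
\sup_\delta\int_{T_k}|h_\delta|\,dt<\infty\qquad\text{for every }k .
\end{equation}
Finally, given $R$, take $\eta_R,\kappa_R$ from Lemma~\ref{lem-steep} applied to $R+c+1$. Substitute $w=\eta_Re\chi_S$, where $S$ is the set in the next formula. We get
\begin{equation}\label{c3}
\bigl|\{t\mid\alpha(u(t))\leqslant\kappa_R,\ |h_\delta(t)|\leqslant R\}\bigr|\leqslant c\delta/\eta_R .
\end{equation}

\emph{Step 2: bounds on $T$.} Let $\Lambda$ be the space of covectors $p$ such that $h^p=0$ almost everywhere on $T$. The kernels of the seminorms $p\mapsto\int_{T_k}|h^p|$ decrease with $k$, and their intersection is $\Lambda$. The dimension is finite, so one of these kernels equals $\Lambda$. By~\eqref{c2} we can write $p_\delta=p_\delta'+p_\delta''$, where $p'_\delta$ is bounded and $p''_\delta\in\Lambda$.

Remove a null set from $T$ so that, at each remaining point, \eqref{bracket} holds for all lifts and all $Z=X_a$, and $h^p=\dot h^p=0$ for all $p\in\Lambda$. Then for some $R$
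\begin{equation}\label{onT}
|h_\delta(s)|+|\dot h_\delta(s)|\leqslant R\qquad\text{for all }s\in T,\ \delta\in(0,1].
\end{equation}
Letting $\delta\to0$ in~\eqref{c3}, we see that $\alpha(u)>\kappa_R$ almost everywhere on $T$. After removing another null set we have $T\subset T_k$ for some $k$. It remains to prove that $N=\{t\mid\alpha(u(t))=0\}$ is a null set.

\emph{Step 3: a bound near $T$.} Consider the skew-symmetric forms
\[
\omega_\tau(a,b)=\langle P_\tau^*p_\delta,[X_a,X_b]\rangle .
\]
They are Lipschitz in $\tau$ with constant $O(1/\delta)$, and $\dot h_\delta(\tau)=\omega_\tau(u(\tau),\cdot)$ by~\eqref{bracket}. For $s\in T$ and almost every $\tau\in I$,
\begin{align*}
\langle\dot h_\delta(\tau),u(s)\rangle
&=\omega_s(u(\tau),u(s))+O(|\tau-s|/\delta)\\
&=-\langle\dot h_\delta(s),u(\tau)\rangle+O(|\tau-s|/\delta).
\end{align*}
Integrating from $s$ to $t$ and using~\eqref{onT}, we obtain
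\[
\langle h_\delta(t),u(s)\rangle=O\bigl(1+|t-s|^2/\delta\bigr).
\]
By~\eqref{c1} we may apply~\eqref{ball} with $v=u(s)$ and $\rho=\rho_k$. Hence there is $R'$ such that $|h_\delta(t)|\leqslant R'$ whenever $\dist(t,T)<\sqrt\delta$.

\emph{Step 4: conclusion.} Put $N_\delta=\{t\in N\mid\dist(t,T)<\sqrt\delta\}$. By~\eqref{c3}, $|N_\delta|\leqslant c\delta/\eta_{R'}$. If some point of $I$ is at distance at least $\sqrt\delta$ from $T$, then between it and the nearest point of $\overline T$ there is an interval of length $\sqrt\delta$ that lies in $N_\delta$ up to a null set. Otherwise $N_\delta=N$. Thus
\[
\min(|N|,\sqrt\delta)\leqslant c\delta/\eta_{R'}\qquad\text{for all }\delta\in(0,1],
\]
and therefore $|N|=0$.

\medskip
(2) By homogeneity there is $p\in\partial\Cone^\vee$ with $\alpha^\vee(p)=1$. The linear function $u_1=-\langle p,u\rangle$ satisfies $u_1\geqslant\alpha(u)$ on $\Cone$ and vanishes at a nonzero vector of $\Cone$. Take a linear function $u_0$ that is positive on $\Cone\setminus0$, and complete these two independent functions to coordinates $(u_0,u_1,u')$ on $V$. Write the group law of $\mathrm{Aff}_+(\R)\times\R^{r-2}$ as $(x,y,z)(x',y',z')=(x+x',y+e^xy',z+z')$. The system
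\[
\dot x=u_0,\qquad\dot y=e^xu_1,\qquad\dot z=u'
\]
is left-invariant. Parametrize its trajectories from the identity by $x=t$. Then the controls take values in the compact set $U=\Cone\cap\{u_0=1\}$.

Choose $\eps>0$ such that $\alpha(a)>\eps a_1$ for some $a\in U$, and choose $t_1$ with $\eps e^{t_1}>1$. Let $u(t)$ be a measurable maximizer in
\[
m(t)=\max_{a\in U}\bigl(\alpha(a)-\eps e^ta_1\bigr)\geqslant0 .
\]
This control maximizes $\ell-\eps y(t_1)$, so its trajectory is a longest arc. For small $t$ we have $\alpha(u(t))\geqslant m(t)>0$. For $\eps e^t>1$ we have $0\leqslant m(t)\leqslant(1-\eps e^t)\alpha(u(t))$, whence $\alpha(u(t))=0$. So the arc is mixed. Finally, $m$ is Lipschitz and $\dot m=-\eps e^tu_1$ almost everywhere. Hence $\lambda(t)=-m(t)\,dx-\eps\,dy$ is a lift, and it satisfies~\eqref{max} with $\nu=1$.
\end{proof}

\begin{remark}
Part (1a) is essentially the normal case of~\cite[Theorem~1]{Po}; compare also~\cite[Theorem~6]{LLP}. It shows, however, that the light-like normal alternative listed in~\cite{Po} is empty. Indeed, if $\alpha^\vee(h)=0$, then $h+\alpha$ is unbounded above on $\Cone$. So under~\eqref{A} light-like extremal trajectories are strictly abnormal, which corrects the last sentence of that theorem.
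\end{remark}

\section{Corollaries and examples}\label{sec-cor}

\begin{corollary}\label{cor-step}
Assume \eqref{A}. If $\Delta^2=TM$, then every longest arc is light-like or uniformly time-like. The same holds if, for all $q\in M$ and $v\in\inter\Cone$, the space $T_qM$ is spanned by $\Delta_q^2$ and the vectors $[X_v,[X_a,X_b]](q)$, $a,b\in V$.
\end{corollary}

\begin{proof}
By~\eqref{bracket}, a lift satisfying~\eqref{goh} also annihilates $[X_{u(t)},[X_a,X_b]]$ for almost all $t\in T$. So it is zero, and there are no exceptional trajectories.
\end{proof}

Together with Theorem~\ref{th-main}(2), this shows that \eqref{A} is \emph{necessary and sufficient} for the absence of mixed longest arcs on all distributions of step at most two. By Remark~\ref{rem-local}, the corollary covers every smooth time-oriented sub-Lorentzian manifold of step two.

The next example shows that Corollary~\ref{cor-step} cannot be reduced to a statement about normal extremals. It adapts the Martinet type construction of abnormal minimizers, see~\cite{LS}.

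\begin{example}\label{ex-strict}
Let $f(t)=t^2/4$ and $\eps>0$. On $\R^5$ consider the system
\[
\dot x_i=u_i\quad(i=0,\dots,3),\qquad\dot z=(x_1-f(x_0))^2u_0-\eps x_2u_3 .
\]
Its distribution has step two. Put
\[
\alpha(u)=\sqrt{u_0(u_0-|u_2|-|u_3|)-u_1^2}
\]
on the closure $\Cone$ of the set where $u_0$ and the radicand are positive. This is the minimum of four quadratic antinorms. For $n\in\partial\Cone\setminus0$ and $e=(1,0,0,0)$ we have $\alpha(n+\eta e)\geqslant\sqrt{\eta n_0}$. So no linear majorant of $\alpha$ vanishes at $n$, and~\eqref{A} holds.

Take the curve $(t,f(t),0,0,0)$, $t\in[0,1]$, and a competitor parametrized by $x_0$. Put $\zeta=x_1-f$, $\sigma=\int(|u_2|+|u_3|)\,dt$ and $\beta=\dot f(1-\dot f^2)^{-1/2}$. The condition $z(1)=0$ gives $\int\zeta^2\,dt\leqslant\eps\sigma^2$. By concavity, the competitor gains at most
\[
-\frac\sigma2-\int\beta\dot\zeta\,dt=-\frac\sigma2+\int\dot\beta\zeta\,dt
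\leqslant\sigma\Bigl(\sqrt\eps\,\|\dot\beta\|_{L^2}-\frac12\Bigr)
\]
in length. So the curve is a longest arc for small $\eps$. Along any lift of it the coefficient of $dx_1$ is constant. For a normal extremal this coefficient would equal $\beta(t)$ by~\eqref{max}. Hence the arc is strictly abnormal.
\end{example}

Generic distributions of rank at least three have no Goh curves, as shown by A.\,A.~Agrachev and J.-P.~Gauthier~\cite{AG} and by Y.~Chitour, F.~Jean and E.~Tr\'elat~\cite{CJT}. We use their idea of counting conditions on jets. Since~\eqref{goh} is known only on a measurable set, we give a proof.

\begin{corollary}\label{cor-generic}
Let $r\geqslant3$. There is a residual set of frames on $M$, in the Whitney $C^\infty$-topology, whose distributions $\Delta$ have the following property. For every frame of $\Delta$, every cone and every continuous antinorm satisfying~\eqref{A}, all longest arcs are light-like or uniformly time-like.
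\end{corollary}

\begin{proof}
Suppose that, for some frame of $\Delta$, a nonzero lift $\lambda$ annihilates $\Delta^2$ on a set $T$ of positive measure. We first construct a smooth curve with this property up to flat terms. Here a function is called flat at a point if its Taylor series there is zero.

Choose a submanifold $\Sigma\subset T^*M\setminus0$ of least dimension such that $S=\{t\in T\mid\lambda(t)\in\Sigma\}$ has positive measure. We may assume that $\Sigma=\{g=0\}$, where $g$ is part of a system of local coordinates. If a smooth function on $\Sigma$ vanishes on $\lambda(S')$ for a measurable $S'\subset S$, then it is flat at $\lambda(t)$ for almost all $t\in S'$. Otherwise the regular zero set of this function or of one of its partial derivatives would contradict the choice of $\Sigma$.

The linear map $Q(\mu):a\mapsto dg(\vec H_a(\mu))$ satisfies $Q(\lambda(t))u(t)=0$ almost everywhere on $S$. On a subset $S'$ of positive measure it has constant rank $\rho<r$, and a fixed minor of order $\rho$ is nonzero. Cramer's rule gives a smooth $V$-valued function $a(\mu)$, nonzero on $\lambda(S')$, such that each component of $Q(\mu)a(\mu)$ is zero or, up to sign, a minor of order $\rho+1$. So there is $\mu_0\in\lambda(S')$ at which the restrictions to $\Sigma$ of $Qa$, $H_b$ and $\{H_b,H_{b'}\}$, $b,b'\in V$, are all flat.

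Let $\mu(t)$ be the solution of $\dot\mu=\sum_ia_i(\mu)\vec H_{e_i}(\mu)$, $\mu(0)=\mu_0$, where $a=\sum_ia_ie_i$ in a basis of $V$. For every $n$ we have $\frac d{dt}g(\mu)=O(|g(\mu)|+|t|^n)$, so $g(\mu(t))$ is flat at $0$ by Gronwall's lemma. Hence $\langle\mu(t),Z\rangle$ is flat at $0$ whenever $Z$ is a section of $\Delta$ or a bracket of two sections.

Now let $X_1,\dots,X_r$ be any basis of sections of $\Delta$, and fix a countable atlas of $M$. The projection of $\mu$ is an immersed curve tangent to $\Delta$. After renumbering and reparametrization, it is locally an integral curve of a field
\[
F=X_1+\sum_{i\geqslant2}f_i(x)X_i,
\]
where $x$ is one coordinate function of the atlas. If a section of $\Delta$ vanishes at a point, then its bracket with any field lies in $\Delta$ at that point. So by~\eqref{bracket}, $\frac d{dt}\langle\mu,Z\rangle-\langle\mu,[F,Z]\rangle$ is flat for every field $Z$. Therefore, for any $k$,
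\begin{equation}\label{jets}
\langle\mu_0,\ad_F^jZ\rangle=0,\qquad Z\in\{X_2,\dots,X_r,[X_2,X_3]\},\quad0\leqslant j<k .
\end{equation}
These are $rk$ polynomial equations in the $k$-jet of $(X_1,\dots,X_r)$ and in $d+(r-1)k$ auxiliary variables, namely $\mu_0\neq0$ and the $(k-1)$-jets of the $f_i$.

The equations have independent differentials. To see this, keep $\mu_0$, $f_i$ and $F$ fixed, vary $X_2,\dots,X_r$, and adjust $X_1$ accordingly. Take coordinates in which $F=\partial_1$ and $X_2(0)=\partial_2$, and a constant field $\zeta$ with $\langle\mu_0,\zeta\rangle=1$. The variations $x_1^j\zeta/j!$ of $X_i$ act on the equations for $X_2,\dots,X_r$ by the identity matrix. The variations $x_1^jx_2\zeta/j!$ of $X_3$ do not affect those equations. They act on the equations for $[X_2,X_3]$ by a triangular matrix with unit diagonal.

So the jets for which~\eqref{jets} is solvable form a semialgebraic set of codimension at least $k-d$. Take $k=2d+1$. By Thom's transversality theorem, the jets of a residual set of frames avoid these sets for all charts, coordinates $x$ and renumberings. The corresponding distributions carry no exceptional trajectories, and Theorem~\ref{th-main} applies.
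\end{proof}

We turn to left-invariant frames on a Carnot group $G$ with Lie algebra $\g=\g_1\oplus\dots\oplus\g_s$ and $V=\g_1$. In rank two, exceptional trajectories are precisely the obstruction to keeping the causal type.

\begin{theorem}\label{th-carnot}
Let $\dim\g_1=2$ and assume~\eqref{A}. The following are equivalent:
\begin{enumerate}
\item[\emph{(a)}] $[v,\g_k]=\g_{k+1}$ for all $v\in\inter\Cone$ and all $k\geqslant1$;
\item[\emph{(b)}] there are no exceptional trajectories;
\item[\emph{(c)}] every longest arc is light-like or uniformly time-like;
\item[\emph{(d)}] there are no mixed longest arcs.
\end{enumerate}
\end{theorem}

We use M.~Vergne's classification~\cite{Ve}. Let $\q$ be a Carnot algebra of rank two and step $n\geqslant3$ whose layers $\q_2,\dots,\q_n$ are one-dimensional. Then it has a basis $X\in\q_1$, $Y_i\in\q_i$, $1\leqslant i\leqslant n$, in which the nonzero brackets are either
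\begin{equation}\label{first}
[X,Y_i]=Y_{i+1}\quad(i<n),
\end{equation}
or, with $n=2m+1$ and $m\geqslant2$,
\begin{equation}\label{second}
[X,Y_i]=Y_{i+1}\quad(i<2m),\qquad[Y_i,Y_{2m+1-i}]=(-1)^iY_{2m+1}\quad(i\leqslant2m).
\end{equation}

We also need a property of Fuller type problems. It is classical for $m\leqslant2$, see~\cite{ZB}; we include a proof for all $m$ and asymmetric bounds.

\begin{lemma}\label{lem-fuller}
Let $m\geqslant1$, $b_\pm>0$, and let $L$ be large. Consider functions $\varphi\in W^{m,\infty}[0,L]$ with $-b_-\leqslant\varphi^{(m)}\leqslant b_+$ whose jet $(\varphi,\dots,\varphi^{(m-1)})$ equals $0$ at $0$ and $(1,0,\dots,0)$ at $L$. Among them $\int\varphi^2\,dt$ has a unique minimizer. It vanishes on an initial interval, and $\varphi^{(m)}\in\{-b_-,b_+\}$ almost everywhere on $\{\varphi\ne0\}$.
\end{lemma}

\begin{proof}
Constants below depend only on $m$ and $b_\pm$. Measure the jet by its size $\rho(t)=\max_{j<m}|\varphi^{(j)}(t)|^{1/(m-j)}$. The Hermite polynomial joining the zero jet to a jet of size $\rho$ in time $K\rho$, $K\geqslant1$, has $m$-th derivative $O(1/K)$. Fix $K$ for which it obeys the constraint. For $L\geqslant K$ a minimizer exists by compactness and is unique by strict convexity. Extend it by zero to $t<0$ and put $\Phi(t)=\int_{-\infty}^t\varphi^2$. We claim that, for some $\eps,c_1,c_2>0$,
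\begin{equation}\label{two}
\Phi(t)\leqslant c_1\rho(t)^{2m+1},\qquad\Phi(t)-\Phi(t-\eps\rho(t))\geqslant c_2\rho(t)^{2m+1}.
\end{equation}

An admissible function is $O(\tau^m)$ at time $\tau$ after a zero jet. This gives the first inequality for $t\leqslant K\rho(t)$. For $t>K\rho(t)$, compare $\varphi|_{[0,t]}$ with zero followed by the Hermite polynomial. For the second inequality we may assume by scaling that $\rho(t)=1$. In $L^2[t-\eps,t]$, the Taylor polynomial of degree $m-1$ at $t$ has norm at least a constant times $\eps^{m-1/2}$, while the remainder has norm $O(\eps^{m+1/2})$. So a small fixed $\eps$ works.

Put $\tau_0=L$ and $\tau_{j+1}=\tau_j-\eps\rho(\tau_j)$. By~\eqref{two}, $\Phi(\tau_j)\leqslant c_1(1-c_2/c_1)^j$ and $c_2\rho(\tau_j)^{2m+1}\leqslant\Phi(\tau_j)$. So the $\tau_j$ converge to a zero of $\Phi$ at a bounded distance from $L$. For large $L$ this zero is positive.

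Finally, let $\psi^{(m)}=\varphi$, and let $S_j$ be the set where $\varphi^{(m)}$ is at distance at least $1/j$ from both bounds. Let $w$ be bounded, supported on $S_j$ and orthogonal to the polynomials of degree less than $m$. Its $m$-fold primitive $\zeta$ has zero jets at both ends and is an admissible variation of either sign. Hence $0=\int\varphi\zeta=(-1)^m\int\psi w$. So $\psi$ agrees almost everywhere on $S_j$ with a polynomial of degree less than $m$. Differentiating $m$ times, we get $\varphi=0$ almost everywhere on $S_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-carnot}]
Assume (a). If a lift annihilates $\g_k$ almost everywhere on $T$, then by~\eqref{bracket} it annihilates $[u(t),\g_k]=\g_{k+1}$ almost everywhere on $T$. By induction, a lift satisfying~\eqref{goh} is zero. This gives (b). Theorem~\ref{th-main} shows that (b) implies (c), and (c) clearly implies (d).

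Suppose that (a) fails. Take the least $k$ for which it fails, and a corresponding $v\in\inter\Cone$. Then $k\geqslant2$, and $\g_2,\dots,\g_k$ are one-dimensional. Factor out the layers above $\g_{k+1}$ and a hyperplane of $\g_{k+1}$ containing $[v,\g_k]$. The quotient $\q$ has the form~\eqref{first} or~\eqref{second}, with $n=k+1$ and $[v,\q_k]=0$.

In case~\eqref{first}, $v$ is proportional to $Y_1$, so $k=2$ by minimality. Then $\q$ also has the form~\eqref{second} with $m=1$, $X=v$, and any complementary vector as $Y_1$. We choose it so that $\pm Y_1\notin\Cone$. In case~\eqref{second}, $v$ is proportional to $X$, and we rescale the basis so that $X=v$. Here $[Y_1,Y_2]=0$, so $\pm Y_1\notin\inter\Cone$ by minimality of $k$.

In both cases write $u=u_0X+u_1Y_1$ and consider the system
\begin{equation}\label{model}
\dot x=u_0,\qquad\dot y_1=u_1,\qquad\dot y_{i+1}=y_iu_0\quad(i<m),\qquad\dot z=y_m^2u_0 .
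\end{equation}
Its vector fields realize the relations~\eqref{second}, with
\[
Y_i=(-1)^{i-1}\partial_{y_i},\quad Y_{2m+1-i}=2(-1)^my_i\partial_z\quad(i\leqslant m),\qquad Y_{2m+1}=2(-1)^{m+1}\partial_z .
\]
The fields are complete, so they generate a right action of the simply connected group $G$. Thus controls with the same end point in $G$ steer the origin of~\eqref{model} to the same point. It suffices to find a mixed control that is, up to reparametrization, the only admissible control reaching its end point in~\eqref{model}.

Suppose first that $\pm Y_1\notin\Cone$. Then $\Cone=\{-b_-u_0\leqslant u_1\leqslant b_+u_0\}$ with $b_\pm>0$. Parametrize trajectories by $x$ and put $\varphi=y_m$. Then $u_1=\varphi^{(m)}$ and $z=\int\varphi^2$. The minimizer from Lemma~\ref{lem-fuller} gives the required control.

Otherwise, after a change of sign, $Y_1\in\partial\Cone$, and so $u_0\geqslant0$ on $\Cone$. Take $u=X$ on $[0,1]$ and $u=Y_1$ on $[1,2]$. A competitor ends with $z=0$, so $y_m=0$ almost everywhere on $S=\{u_0>0\}$. Repeated differentiation gives $y_1=0$ and $u_1=0$ almost everywhere on $S$. Outside $S$ we have $u_1>0$. Hence $S$ is an initial interval up to a null set, and the competitor is a reparametrization of our curve.
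\end{proof}

\begin{remark}
Condition (a) forces all layers after the first to have dimension at most one. So it holds exactly for the plane, the Heisenberg group, the algebras~\eqref{first} with $\pm Y_1\notin\inter\Cone$, and the algebras~\eqref{second} with $\pm X,\pm Y_1\notin\inter\Cone$. In higher rank we do not claim that an exceptional trajectory always produces a mixed longest arc. For free groups, however, the answer is complete.
\end{remark}

\begin{corollary}
Assume~\eqref{A}. A free Carnot group of rank $r\geqslant2$ has a mixed longest arc if and only if its step is at least three.
\end{corollary}

\begin{proof}
Step at most two is covered by Corollary~\ref{cor-step}. Otherwise take a linear function $u_0$ that is positive on $\Cone\setminus0$, and a nonzero linear function $u_1$ that vanishes at an interior vector of $\Cone$. Since the group is free, system~\eqref{model} with $m=1$ again comes from an action of $G$. The function $u_1$ maps $U=\Cone\cap\{u_0=1\}$ onto a segment $[-b_-,b_+]$ with $b_\pm>0$. Take $\varphi$ from Lemma~\ref{lem-fuller}, and let $u(t)$ be a measurable maximizer of $\alpha$ on $U\cap\{u_1=\dot\varphi(t)\}$. Every competitor parametrized by $x$ has the same component $u_1$, so the arc is longest. It is time-like where $\dot\varphi=0$ and light-like where $\dot\varphi\in\{-b_-,b_+\}$. Both sets have positive measure.
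\end{proof}

\end{document}
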